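\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\E{{\mathbb E}}
\def\Pb{{\mathbb P}}
\def\Hb{{\mathbb H}}
\def\Pc{{\mathcal P}}
\def\Fc{{\mathcal F}}
\def\Xc{{\mathcal X}}
\def\Kc{{\mathcal K}}
\def\Lc{{\mathcal L}}
\def\pa{\partial}
\def\a{\alpha}
\def\e{\varepsilon}
\def\ou{\overline u}
\def\uu{\underline u}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ent}{Ent}

\title[Shocks that survive common noise]{Shocks that survive common noise for a class of second-order PDEs on the Wasserstein space}
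\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Hamilton-Jacobi-Bellman equation of mean field control on the torus, with quadratic Hamiltonian, idiosyncratic diffusion, and a common noise driven by smooth time-independent vector fields. Suppose that these fields generate a finite-dimensional Lie algebra or preserve a smooth positive density; additive noise does both. We prove that, at any intensity of the noise, the value function is non-differentiable for a nonempty open set of smooth costs. Such a noise therefore fails to regularize the equation even generically. On the other hand, for any nonzero noise and a generic running cost, the value function is $C^1$ along generic gradient-flow curves. In the small noise limit, a simple shock loses its jump where it is transversal to the noise and, when the Lie algebra is finite-dimensional, keeps its full jump at points of definite tangency.
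\end{abstract}

\maketitle

\section{Introduction}

In this paper, we ask whether common noise regularizes the Hamilton-Jacobi-Bellman equation of mean field control,
\begin{align}\label{eq:hjb}
-\pa_t v-\nu\int \mathrm{Tr}\,D_{x\mu}v\,d\mu+\frac12\int|D_\mu v|^2\,d\mu-\frac12\sum_i\Xc_i^2v=F(t,\mu),\qquad v(T,\cdot)=G,
\end{align}
posed on the probability measures on the torus $\T^d$. Here $\nu>0$, and $\Xc_i$ is the derivative along the push-forward by the flow of a smooth vector field $\sigma_i$. If the $\sigma_i$ are constant, then $\Xc_i^2v=\sigma_i^\top\mathcal Hv\,\sigma_i$, where $\mathcal H$ is the partial Hessian, and \eqref{eq:hjb} has the form studied by Bayraktar, Ekren and Zhang \cite{BEZ}. Our main result, Theorem~\ref{thm:open}, applies when the $\sigma_i$ generate a finite-dimensional Lie algebra or preserve a smooth positive density. It gives a nonempty \emph{open} set of smooth costs $(F,G)$ for which the value function has a jump in its gradient at some point. At the same point, minimizing sequences of the control problem have more than one limit. The noise may have any intensity, and in the second case it may be infinite-dimensional.

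Second-order equations on the Wasserstein space now have a developed viscosity theory; see \cite{BEZ,DJS,BEHZ1,BEHZ2}. Classical solutions on arbitrary time intervals are known under convexity or monotonicity \cite{CDLL}. Without convexity and without common noise, minimizers need not be unique and the value function has shocks \cite{BC,CS}. In finite dimensions a nondegenerate noise removes all shocks, and one would like common noise to do the same here. This works for linear-quadratic games \cite{FT}, for finite state spaces \cite{BCCD}, and for a specially designed infinite-dimensional noise \cite{De}. Additive common noise also regularizes certain McKean-Vlasov equations \cite{CJ}, and divergence-free transport noise delays blow-up in fluid models \cite{FL}.

For additive noise there is an obvious obstruction. If $F$ and $G$ are translation invariant, then $v$ does not feel the noise and every shock remains. This example says little about typical costs, because its shock fronts are unstable. By Theorem~\ref{thm:generic}, for any nonzero noise and a generic running cost, $v$ is $C^1$ along generic gradient-flow curves. One could therefore hope that $v$ is differentiable everywhere for generic costs, so that viscosity solutions are needed only for exceptional data. Theorem~\ref{thm:open} shows that this is false. To our knowledge, singularities that are stable under all small perturbations of the costs were not known in the presence of a nondegenerate additive common noise.

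Theorem~\ref{thm:small} locates such singularities when the noise is small. Consider a point where two smooth branches of the noiseless value function meet. If the shock is transversal to the noise there, the jumps nearby tend to zero. If the Lie algebra is finite-dimensional and the orbit of the noise touches the shock from one side with definite curvature, then asymptotically the whole jump survives. For nondegenerate additive noise, tangency imposes $d$ further conditions. In the example of Section~\ref{s.example}, a shock of codimension one is thus reduced to a set of codimension $d+1$.

The main difficulty is that a surviving singularity need not be a crossing of two smooth solutions. The noise can spread the shock into a layer, inside which the controller waits and observes before choosing a branch. We have no description of $v$ in this layer beyond semiconcavity, so the implicit function theorem is not available. We use instead a \emph{first integral} of the noise, that is, a function $\psi$ of the measure that the flows of the $\sigma_i$ leave unchanged. Only the drift can carry the conditional law out of a sublevel set of $\psi$. We arrange that such a set meets the shock only near the point of tangency, and we minimize $\psi$ over the points where the gradient of $v$ is far from that of the outer branch. Below the minimal level, nearly optimal trajectories are trapped. Since the gradient is almost a martingale along them, it is close to that of the outer branch there. The gradient must then jump at the minimizer.

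We now indicate where the ingredients come from. For additive noise on $\R^d$, the first integrals are the functions of the centered measure. The splitting of a measure into its mean and its centered part, together with a Fourier metric, is the basis of the comparison proof in \cite{BEZ}; see also \cite{GMS}. Lemma~\ref{lem:cap} is a local version of this splitting. For noise that preserves a density we use the relative entropy. Differentiability of a semiconcave value function along the noise, Lemma~\ref{lem:tangent}, is a familiar principle; see \cite{Li} for Hilbert spaces. The trapping argument is a stochastic form of the classical proof that characteristics cross. The closest finite-dimensional model is the Burgers equation with partial viscosity, $w_t+ww_y=w_{zz}$. Its entropy solutions are studied in \cite{EVZ}, and the smoothness of its classical solutions where $w_z\ne0$ in \cite{CPP}.

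Two cases are not settled here. We do not prove persistence for fields that generate an infinite-dimensional Lie algebra and preserve no smooth positive density. We also do not decide what happens at indefinite or degenerate tangencies.

Section~\ref{s.setting} introduces the control problem and the jumps of the value function. The main results are stated in Section~\ref{s.main} and illustrated in Section~\ref{s.example}. Section~\ref{s.aux} contains the estimates on nearly optimal controls, the first integrals and the trapping argument. The three theorems are proved in Sections~\ref{s.open}, \ref{s.small} and~\ref{s.generic}.

\medskip
\noindent{\bf Notation.} We write $\Pc$ for the compact space of probability measures on $\T^d=\R^d/\mathbb Z^d$. The law $\Lc(\xi)$ of an $\R^d$-valued random variable is always projected to $\T^d$. The Sobolev space of order $s$ on $\T^d$ is $\Hb_s$. We fix $\lambda=d+7$ and metrize $\Pc$ by $\rho(\mu,\mu'):=\|\mu-\mu'\|_{-\lambda}\le CW_1(\mu,\mu')$. The closed ball is $B_r(\mu)$. The time-one flow of a vector field $\chi$ is $e^\chi$, and
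$$\chi\cdot\mu:=(e^\chi)_\sharp\mu .$$
The relative entropy is $\Ent(\mu|m)$, and a measure is identified with its density when it has one. A set is residual if it contains a countable intersection of dense open sets.

\section{Derivatives and the control problem}\label{s.setting}

\subsection{Smooth functions of measures}
Let $\mathfrak F:=C_b^\infty([0,T]\times\Hb_{-\lambda})$ and $\mathfrak G:=C^\infty_b(\Hb_{-\lambda})$. These are Fr\'echet spaces for the supremum norms of all derivatives, and we call their elements \emph{smooth}. Only values near $\Pc$ matter, so functions such as $\int\zeta\,d\mu$ and $\rho^2(\cdot,\mu_0)$ are regarded as smooth after a cut-off. For smooth $U$ we put $D_\mu U:=\nabla_x\frac{\delta U}{\delta\mu}$ and $D_{x\mu}U:=D_xD_\mu U$.

Throughout, $\nu,T>0$, $(F,G)\in\mathfrak F\times\mathfrak G$, and $(\sigma_i)$ is a finite or countable family of time-independent vector fields on $\T^d$ with $\sum_i\|\sigma_i\|^2_{C^k}<\infty$ for all $k$. We define
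$$\Xc_i^kU(\mu):=\frac{d^k}{dz^k}\Big|_{z=0}U\big((z\sigma_i)\cdot\mu\big),\qquad k=1,2.$$

\subsection{The control problem}
We work on a product $\Omega^0\times\Omega^1$. The filtration $\Fc^0$ on $\Omega^0$ is generated by independent Brownian motions $W^i$. The filtration $\Fc^1$ on $\Omega^1$ is generated by a $d$-dimensional Brownian motion $V$ and an independent atomless $\sigma$-field $\Fc^1_0$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2:=L^2(\Omega^1;\R^d)$, with the common noise frozen. A control is a square integrable $\R^d$-valued process that is progressive for the product filtration. For $\Fc^1_0$-measurable $\xi\in L^2$, let
\begin{align*}
dX_s=\a_s\,ds+\sqrt{2\nu}\,dV_s+\sum_i\sigma_i(X_s)\circ dW^i_s,\qquad X_t=\xi,
\end{align*}
and let $\mu_s$ be the law of $X_s$ on $\Omega^1$. The cost and the value function are
\begin{align*}
J(t,\xi,\a):=\E\Big[\int_t^T\Big(\frac12|\a_s|^2+F(s,\mu_s)\Big)ds+G(\mu_T)\Big],\qquad v(t,\Lc(\xi)):=\inf_\a J(t,\xi,\a).
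\end{align*}
We call $\delta(\a):=J(t,\xi,\a)-v(t,\Lc(\xi))$ the \emph{loss} of $\a$.

We use the dynamic programming principle in the following form. The infimum depends only on $\Lc(\xi)$, the function $v$ is continuous, and for every control
\begin{align}\label{eq:dpp}
M_s:=v(s,\mu_s)+\int_t^s\Big(\frac12\|\a_{s'}\|^2+F(s',\mu_{s'})\Big)ds'\quad\text{is an $\Fc^0$-submartingale.}
\end{align}
See \cite{DPT1,DPT2} for bounded controls and finitely many $W^i$. The general case follows by truncating the controls and the series.

Since $\lambda-4>d/2+2$, the process $\mu_s$ is an It\^o process in $\Hb_{4-\lambda}$. Hence, as long as $(s,\mu_s)$ stays in an open subset of $[0,T]\times\Hb_{4-\lambda}$ on which $U$ is $C^2$,
\begin{equation}\label{eq:ito}
\begin{split}
dU(s,\mu_s)={}&\Big(\pa_tU+\langle D_\mu U(X_s),\a_s\rangle+\nu\int \mathrm{Tr}\,D_{x\mu}U\,d\mu_s+\frac12\sum_i\Xc_i^2U\Big)ds\\
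&+\sum_i\Xc_iU\,dW^i_s.
\end{split}
\end{equation}

\subsection{Jumps of the value function}
Let $k\in L^2$ be $\Fc^1_0$-measurable. Let $X^k$ start from $\xi+k$ with the same control, and let $Y$ solve the linearized equation $dY=\sum_iD\sigma_i(X)Y\circ dW^i$ with $Y_t=k$. The control does not appear in the equations for $X^k-X$ and $Y$. The usual moment estimates, applied conditionally on $\Fc_0^1$, give
\begin{equation}\label{eq:sde}
\begin{split}
&\E\sup_{s\le t+\ell}|X_s-\xi|^2\le C\ell\Big(1+\E\int_t^{t+\ell}|\a_s|^2ds\Big),\qquad \sup_s\E|X^k_s-X_s-Y_s|\le C\|k\|^2,\\
&\E\sup_{s\le t+\ell}\big(|X^k_s-X_s-k|^2+|Y_s-k|^2\big)\le C\ell\|k\|^2 .
\end{split}
\end{equation}
It follows that
\begin{align}\label{eq:Jprime}
J'(\a;k):=\E\Big[\int_t^TD_\mu F(s,\mu_s,X_s)\cdot Y_s\,ds+D_\mu G(\mu_T,X_T)\cdot Y_T\Big]
\end{align}
satisfies, uniformly in $\a$,
\begin{align}\label{eq:taylor}
|J'(\a;k)|\le L\|k\|,\qquad |J(t,\xi+k,\a)-J(t,\xi,\a)-J'(\a;k)|\le K\|k\|^2 .
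\end{align}

\emph{Convention on constants.} The constants $L$ and $C$ depend on the costs only through a bound for $D_\mu F$ and $D_\mu G$ on $\Pc$. They may also depend on $d,\nu,T,(\sigma_i)$ and on the fixed vector fields in a statement. The constant $K$ may depend on further derivatives of the costs. This distinction is needed in Section~\ref{s.open}.

Write $v(t,\xi):=v(t,\Lc(\xi))$ for $\xi\in L^2$. Every joint law of a pair $(\xi,k)$ can be realized on $\Fc^1_0$. So by \eqref{eq:taylor}, $v(t,\cdot)$ is $L$-Lipschitz and $v(t,\cdot)-K\|\cdot\|^2$ is concave on $L^2$. Its superdifferential $D^+v(t,\xi)$ is nonempty, and its one-sided directional derivative satisfies
\begin{align}\label{eq:sc}
v'(t,\xi;k)=\min_{P\in D^+v(t,\xi)}\langle P,k\rangle,\qquad v(t,\xi+k)\le v(t,\xi)+v'(t,\xi;k)+K\|k\|^2.
\end{align}

\begin{definition}
For a $C^2$ vector field $\chi$ and $\mu=\Lc(\xi)$, put
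$$\pa^+_\chi v(t,\mu):=v'(t,\xi;\chi(\xi)),\qquad \pa^-_\chi v(t,\mu):=-v'(t,\xi;-\chi(\xi)).$$
The \emph{jump} of $v$ along $\chi$ is $[v]_\chi:=\pa^-_\chi v-\pa^+_\chi v\ge0$.
\end{definition}

The function $h\mapsto v(t,(h\chi)\cdot\mu)$ is semiconcave, and $\pa^+_\chi v$ and $\pa^-_\chi v$ are its right and left derivatives. By monotonicity of difference quotients, $\pa^+_\chi v$ is lower semicontinuous and $\pa^-_\chi v$ is upper semicontinuous on $[0,T]\times\Pc$. If $v(t,\cdot)$ is differentiable at $\mu$ in the sense of Lions, all its jumps at $\mu$ vanish.

\section{Main results}\label{s.main}

\subsection{Singularities for an open set of costs}

\begin{assumption}\label{as}
At least one of the following holds.
\begin{itemize}
\item[(L)] The fields $\sigma_i$ generate a finite-dimensional Lie algebra $\mathfrak g$.
\item[(V)] There is a smooth positive probability density $m$ with $\dv(m\sigma_i)=0$ for all $i$.
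\end{itemize}
\end{assumption}

Condition (L) covers additive noise, any single field, and any finite commuting family. Condition (V) covers every divergence-free family, finite or not.

\begin{thm}\label{thm:open}
Under Assumption~\ref{as}, there are nonempty open sets $\mathcal U\subset\mathfrak F$ and $\mathcal V\subset\mathfrak G$ with $0\in\mathcal U$, a smooth vector field $\chi$ and a constant $c_*>0$ with the following property. For every $(F,G)\in\mathcal U\times\mathcal V$ there is $(t,\mu)\in[0,T)\times\Pc$ such that
\begin{itemize}
\item[(i)] $[v]_\chi(t,\mu)\ge c_*$;
\item[(ii)] the problem started at $(t,\mu)$ has two minimizing sequences along which the laws of $\mu_T$ converge to different limits.
\end{itemize}
Under {\rm(V)}, the measure $\mu$ can be taken with $\Ent(\mu|m)<\infty$.
\end{thm}

\begin{rmk}
\begin{itemize}
\item[(i)] The sets $\mathcal U$ and $\mathcal V$ are defined by conditions on the costs and their first derivatives only.
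\item[(ii)] For these costs $v$ is not $C^1$, so it is not partially $C^2$-regular in the sense of \cite{BEZ}. Also, \eqref{eq:hjb} has no smooth solution, since such a solution would equal $v$ by \eqref{eq:ito} and the verification argument.
\item[(iii)] Part (ii) is the failure of uniqueness for the relaxed problem whose solutions are the limits in law of minimizing sequences.
\end{itemize}
\end{rmk}

\subsection{The small noise limit}
Fix $(F,G)$. For $\e\in[0,1]$, let $v^\e$ be the value function for the fields $\e\sigma_i$.

\begin{definition}
A point $(t_0,\mu_0)\in[0,T)\times\Pc$ is a \emph{simple shock} if $v^0=\min(V_0,V_1)$ near it, where $V_0$ and $V_1$ are smooth and solve \eqref{eq:hjb} without common noise near that point, and $\Phi:=V_0-V_1$ satisfies
$$\Phi(t_0,\mu_0)=0,\qquad \Gamma:=\int|\chi|^2d\mu_0>0,\quad\text{where }\chi:=D_\mu\Phi(t_0,\mu_0,\cdot).$$
\end{definition}

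At such a point $[v^0]_\chi=\Gamma$.

\begin{thm}\label{thm:small}
Let $(t_0,\mu_0)$ be a simple shock.
\begin{itemize}
\item[(i)] Suppose that $\int\sigma_i\cdot\chi\,d\mu_0\ne0$ for some $i$. Then for every $C^2$ field $\chi'$ we have $[v^\e]_{\chi'}(t,\mu)\to0$ as $(\e,t,\mu)\to(0,t_0,\mu_0)$ with $\e>0$.
\item[(ii)] Suppose that {\rm(L)} holds and that $z\in\mathfrak g\mapsto\Phi(t_0,z\cdot\mu_0)$ has a critical point at $0$ with definite Hessian. Then there are points $(t_\e,\mu_\e)\to(t_0,\mu_0)$ with $[v^\e]_\chi(t_\e,\mu_\e)\to\Gamma$ as $\e\downarrow0$.
\end{itemize}
\end{thm}

\subsection{Generic absence of shock fronts}
A shock front is crossed transversally by an open set of curves. The next theorem excludes this for generic costs. It does not use Assumption~\ref{as}.

\begin{thm}\label{thm:generic}
Suppose that some $\sigma_i$ is not identically zero, and let $G\in\mathfrak G$. For every $F$ in a residual subset of $\mathfrak F$, there is a residual set of $(t,\mu,\zeta)\in[0,T]\times\Pc\times C^\infty(\T^d)$ for which $h\mapsto v(t,(h\nabla\zeta)\cdot\mu)$ is $C^1$ on $\R$.
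\end{thm}

For a nonzero noise satisfying Assumption~\ref{as}, every $G\in\mathcal V$ and generic $F\in\mathcal U$ therefore give a singular set that is nonempty but contains no front.

\section{Application to a choice between two terminal costs}\label{s.example}

Let $F=0$, and let $\sigma_1,\dots,\sigma_d$ be the canonical basis, so that $\sum_i\Xc_i^2=\mathrm{Tr}\,\mathcal H$. Take $g_0,g_1\in C^\infty(\T^d)$ such that $g_0-g_1$ is not invariant in any direction. Let $w_j$ solve
$$-\pa_tw_j-\nu\Delta w_j+\tfrac12|\nabla w_j|^2=0,\qquad w_j(T)=g_j,$$
and put $V_j(t,\mu):=\int w_j(t)\,d\mu$ and $q:=w_0-w_1$. Let $G$ be smooth with $G\ge\min_j\int g_j\,d\mu$, and with equality when $|\int q(T)\,d\mu|\ge\delta_0$.

Fix $t_1<T$. Along the feedback $-\nabla w_0$, the quantity $\int q\,d\mu_s$ decreases at rate $\frac12\int|\nabla q|^2d\mu_s$. Along $-\nabla w_1$ it increases at that rate. If the initial time is at most $t_1$, the density of $\mu_s$ is bounded below for $s$ near $T$, so the total change is bounded below. Hence, for small $\delta_0$,
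$$v^0=\min(V_0,V_1)\quad\text{on }[0,t_1]\times\Pc .$$

Without common noise, the branches thus meet on the hyperplane $\{\int q(t)\,d\mu=0\}$. By Theorem~\ref{thm:small}, as $\e\downarrow0$ the jumps disappear near every simple shock with $t<t_1$, except those satisfying the $d+1$ conditions
\begin{align}\label{eq:codim}
\int q(t)\,d\mu=0,\qquad\int\nabla q(t)\,d\mu=0 .
\end{align}
They survive in full near the simple shocks in \eqref{eq:codim} at which $\int D^2q(t)\,d\mu$ is definite.

Such points exist. For $\mu\propto e^{q(t)}$, integration by parts gives $\int\nabla q\,d\mu=0$ and $\int D^2q\,d\mu=-\int\nabla q\otimes\nabla q\,d\mu$. This matrix is negative definite if $t$ is close to $T$. The first condition in \eqref{eq:codim} is met after adding a constant to $g_1$.

\section{Auxiliary results}\label{s.aux}

\subsection{Nearly optimal controls}
We do not assume that optimal controls exist. The next lemma replaces the maximum principle.

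\begin{lemma}\label{lem:near}
Let $\xi,k\in L^2$ be $\Fc_0^1$-measurable, $\mu=\Lc(\xi)$ and $t+\ell\le T$. Let $\chi$ be a $C^2$ vector field.
\begin{itemize}
\item[(i)] $v'(t,\xi;k)=\lim_{\delta\downarrow0}\inf\{J'(\a;k):\delta(\a)\le\delta\}$.
\item[(ii)] Let $\Kc_s\subset L^2$ be closed convex sets containing $D^+v(s,X_s)$, and suppose that the projection $\Pi_s$ of $-\a_s$ on $\Kc_s$ is progressive. Then $\E\int_t^T\|\a_s+\Pi_s\|^2ds\le2\delta(\a)$. In particular,
\begin{align}\label{eq:energy}
\E\int_t^{t+\ell}|\a_s|^2ds\le2L^2\ell+4\delta(\a).
\end{align}
\item[(iii)] $\big|\E\int_t^{t+\ell}\a_s\cdot\chi(\xi)\,ds+\ell J'(\a;\chi(\xi))\big|\le C\ell^{3/2}+K\sqrt{\delta(\a)}$.
\item[(iv)] If $\delta(\a^n)\to0$ and $\tau_n\in[t,t+\ell]$ are $\Fc^0$-stopping times, then
$$\pa^-_\chi v(t,\mu)\ge\limsup_n\E\big[\pa^+_\chi v(\tau_n,\mu^n_{\tau_n})\big]-C\sqrt\ell .$$
\end{itemize}
\end{lemma}

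\begin{proof}
(i) By \eqref{eq:taylor}, $v(t,\xi+hk)\le v(t,\xi)+\delta(\a)+hJ'(\a;k)+Kh^2\|k\|^2$. Letting the loss and then $h$ tend to zero gives one inequality. Conversely, let $\a$ have loss at most $h^2$ at $\xi+hk$. Its loss at $\xi$ is $O(h)$, and $v(t,\xi+hk)-v(t,\xi)\ge hJ'(\a;k)-O(h^2)$.

(ii) We first show that, for every control $\beta$,
\begin{align}\label{eq:foc}
\E\int_t^T\Big(\langle\a_s,\beta_s\rangle+\frac12\|\beta_s\|^2+v'(s,X_s;\beta_s)\Big)ds\ge-\delta(\a).
\end{align}
Extend $\beta$ by zero before $t$, and let $\bar\beta_s$ be its average over $[s-h,s]$. Let $s_1<\dots<s_N$ be the points in $(t,T]$ of a grid of mesh $h$, and put $s_0=t$. For the control $\a$, the expected increments of $M$ over the intervals $I_j=[s_{j-1},s_j]$ sum to at most $\delta(\a)$. For the control $\a+\beta\mathbf 1_{I_j}$, the expected increment over $I_j$ is nonnegative. The state of this control at $s_j$ is $X_{s_j}+h\bar\beta_{s_j}$, up to an error of mean square $Ch^2\E\int_{I_j}|\beta|^2$. We subtract, sum over $j$ and use \eqref{eq:sc} to get
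$$-\delta(\a)\le\E\int_t^{s_N}\Big(\langle\a_s,\beta_s\rangle+\frac12\|\beta_s\|^2\Big)ds+h\sum_j\E\,v'(s_j,X_{s_j};\bar\beta_{s_j})+O(\sqrt h).$$
Averaging over the offset of the grid turns the sum into $\E\int_t^Tv'(s,X_s;\bar\beta_s)\,ds$. Since $v'$ is $L$-Lipschitz in its last argument, \eqref{eq:foc} follows as $h\to0$.

Now take $\beta_s=-\a_s-\Pi_s$. This is an outer normal to $\Kc_s$ at $\Pi_s$, so $v'(s,X_s;\beta_s)\le\langle\Pi_s,\beta_s\rangle$. The integrand in \eqref{eq:foc} is then at most $-\frac12\|\beta_s\|^2$. For \eqref{eq:energy}, let $\Kc_s$ be the ball of radius $L$.

(iii) The function $y\mapsto J(t,\xi,\a+y\chi(\xi)\mathbf 1_{[t,t+\ell]})$ obeys a Taylor bound like \eqref{eq:taylor}, and at $y=0$ it is within $\delta(\a)$ of its infimum. So its derivative at $0$ is at most $K\sqrt{\delta(\a)}$ in absolute value. This derivative is $\E\int_t^{t+\ell}\a_s\cdot\chi(\xi)\,ds$ plus the expression \eqref{eq:Jprime} with $Y$ replaced by $\tilde Y$. Here $\tilde Y$ solves the linearized equation with $\tilde Y_t=0$ and source $\chi(\xi)\mathbf 1_{[t,t+\ell]}$. For $k=\chi(\xi)$, the root mean square of $\tilde Y_s-\ell Y_s$ is at most $C\ell$ before $t+\ell$, and at most $C\ell^{3/2}$ from then on.

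(iv) Start from $\xi+h\chi(\xi)$ with the control $\a^n$. By \eqref{eq:sde} and \eqref{eq:energy}, the state at $\tau_n$ is $X^n_{\tau_n}+h\chi(X^n_{\tau_n})$, up to an error of mean square $Ch^2\ell$. We apply \eqref{eq:dpp} to both trajectories and use \eqref{eq:sc}:
$$v(t,\xi+h\chi(\xi))\le v(t,\xi)+\delta(\a^n)+h\,\E\big[\pa^+_\chi v(\tau_n,\mu^n_{\tau_n})\big]+C|h|\sqrt\ell+Kh^2.$$
Divide by $h<0$, let $n\to\infty$, and then let $h\uparrow0$.
\end{proof}

\begin{lemma}\label{lem:tangent}
We have $[v]_{\sigma_i}=0$ on $[0,T)\times\Pc$ for every $i$.
\end{lemma}

\begin{proof}
By \eqref{eq:ito}, every control satisfies $\E\,G(\mu_{T-h})\le\E\,G(\mu_T)+\frac12\E\int_{T-h}^T|\a_s|^2ds+Kh$. The dynamics are time-homogeneous and $F$ is Lipschitz in time. Delaying a control by $h$ therefore gives $v(t+h,\cdot)\le v(t,\cdot)+Kh$.

Let $P_1,P_2\in D^+v(t,\xi)$ and use the zero control. By \eqref{eq:dpp} and \eqref{eq:sc},
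$$v(t,\xi)\le\E\,v(t,X_{t+h})+Kh\le v(t,\xi)+\E\min_{j=1,2}\langle P_j,X_{t+h}-\xi\rangle+Kh .$$
The variables $h^{-1/2}(V_{t+h}-V_t)$ tend weakly to zero in $L^2$. Hence
$$\langle P_j,X_{t+h}-\xi\rangle=\sum_i\langle P_j,\sigma_i(\xi)\rangle(W^i_{t+h}-W^i_t)+o(\sqrt h)\quad\text{in }L^1(\Omega^0).$$
The expected minimum equals $-\big(\frac h{2\pi}\sum_i\langle P_1-P_2,\sigma_i(\xi)\rangle^2\big)^{1/2}+o(\sqrt h)$. So each term of this sum vanishes.
\end{proof}

\subsection{First integrals of the noise}

\begin{lemma}\label{lem:cap}
Assume {\rm(L)}. Let $\Phi$ be smooth, and suppose that $z\in\mathfrak g\mapsto\Phi(t_0,z\cdot\mu_0)$ has a critical point at $0$ with negative definite Hessian. Then there are $\kappa>0$ and a function $\hat\psi$, of class $C^2$ near $(t_0,\mu_0)$ in $[0,T]\times\Hb_{4-\lambda}$, that agrees with $\Phi$ to first order at $(t_0,\mu_0)$ and satisfies
$$\hat\psi\ge\Phi+\kappa\rho^2(\cdot,\mu_0),\qquad\Xc_i\hat\psi=\Xc_i^2\hat\psi=0$$
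near $(t_0,\mu_0)$ in $[0,T]\times\Pc$. If $\Phi$ does not depend on time, neither does $\hat\psi$.
\end{lemma}

\begin{proof}
Put $\Theta:=\Phi+\kappa\rho^2(\cdot,\mu_0)$, with $\kappa$ so small that the Hessian of $z\mapsto\Theta(t_0,z\cdot\mu_0)$ at $0$ is still negative definite. Each derivative in $z$ of $z\cdot\mu$ costs one derivative in space, so $(z,\mu)\mapsto z\cdot\mu$ is $C^3$ from $\mathfrak g\times\Hb_{4-\lambda}$ to $\Hb_{-\lambda}$. For $(t,\mu)$ near $(t_0,\mu_0)$, the function $z\mapsto\Theta(t,z\cdot\mu)$ is strictly concave on a fixed ball around $0$. By the implicit function theorem it has a unique critical point $z(t,\mu)$ in that ball, and $z(t,\mu)$ is $C^2$. Define
$$\hat\psi(t,\mu):=\Theta(t,z(t,\mu)\cdot\mu).$$
This is the maximum over the ball. So $\hat\psi\ge\Theta$, and the first derivatives at $(t_0,\mu_0)$ are those of $\Phi$.

Since $\mathfrak g$ is finite-dimensional, $e^z\circ e^w=e^{z*w}$ for small $z,w\in\mathfrak g$, where $*$ is a local Lie group law \cite{Pa}. The map $z\mapsto z*w$ is a local diffeomorphism. Uniqueness of the critical point gives $z(t,w\cdot\mu)*w=z(t,\mu)$, and hence $\hat\psi(t,w\cdot\mu)=\hat\psi(t,\mu)$ for small $w$.
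\end{proof}

\begin{lemma}\label{lem:barrier}
Under Assumption~\ref{as}, there are $\mu_0\in\Pc$, $\zeta\in C^\infty(\T^d)$, constants $\kappa,C_1>0$, and a lower semicontinuous function $\psi_1$ on a neighborhood of $\mu_0$, with values in $(-\infty,\infty]$, such that:
\begin{itemize}
\item[(i)] $\Gamma_1:=\int|\nabla\zeta|^2d\mu_0>0$, and $\int\sigma_i\cdot\nabla\zeta\,d\mu_0=0$ for all $i$.
\item[(ii)] $\psi_1(\mu_0)=0$ and $\psi_1(\mu)\ge\int\zeta\,d(\mu-\mu_0)+\kappa\rho^2(\mu,\mu_0)$.
\item[(iii)] For each $\Lambda\ge1$ there is $r_\Lambda>0$ with the following property. For every control and every $\Fc^0$-progressive process $w$ with values in $[0,\Lambda]$, almost surely,
$$\psi_1(\mu_{s'})\le\psi_1(\mu_t)+\int_t^{s'}\big(w_s\Gamma_1+C_1+C_1\|\a_s-w_s\nabla\zeta(X_s)\|^2\big)ds$$
for all $s'$ such that $\mu_s\in B_{r_\Lambda}(\mu_0)$ on $[t,s']$.
\end{itemize}
Under {\rm(V)} one can take $\psi_1=\Ent(\cdot|m)-\Ent(\mu_0|m)$.
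\end{lemma}

\begin{proof}
{\it Case} (L). Choose distinct points $x_1,\dots,x_N$ such that $Nd>\dim\mathfrak g$ and $z\mapsto(z(x_j))_j$ is injective on $\mathfrak g$. Let $\mu_0$ be uniform on these points. Choose a nonzero $(y_j)_j\in\R^{Nd}$ orthogonal to the image of $\mathfrak g$, and choose $\zeta$ with $\nabla\zeta(x_j)=y_j$ and $D^2\zeta(x_j)=-RI_d$. Then (i) holds, and $z\mapsto\int\zeta\,d(z\cdot\mu_0)$ is critical at $0$. Its Hessian is the quadratic form
$$z\mapsto\frac1N\sum_j\big(-R|z(x_j)|^2+y_j\cdot(Dz\,z)(x_j)\big),$$
which is negative definite for large $R$. Let $\psi_1$ be given by Lemma~\ref{lem:cap} for $\Phi=\int\zeta\,d(\mu-\mu_0)$. The noise terms in \eqref{eq:ito} vanish for $\psi_1$, and $D_\mu\psi_1(\mu,\cdot)\to\nabla\zeta$ in $C^1$ as $\mu\to\mu_0$. This gives (iii).

{\it Case} (V). Take any nonconstant smooth $\zeta$ with $\int e^\zeta dm=1$, and put $\mu_0:=e^\zeta m$. Then $\int\sigma_i\cdot\nabla\zeta\,d\mu_0=\int\sigma_i\cdot\nabla e^\zeta\,dm=0$. Also $\psi_1(\mu)=\int\zeta\,d(\mu-\mu_0)+\Ent(\mu|\mu_0)$, so (ii) follows from Pinsker's inequality.

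To prove (iii), let $\varphi_s$ be the stochastic flow of $\sum_i\sigma_i\circ dW^i$ started at time $t$. It consists of smooth diffeomorphisms that preserve $m$. By the It\^o-Wentzell formula \cite{Ku}, $Z_s:=\varphi_s^{-1}(X_s)$ satisfies
$$dZ_s=\big(D\varphi_s^{-1}(X_s)\a_s+\nu\Delta\varphi_s^{-1}(X_s)\big)ds+\sqrt{2\nu}\,D\varphi_s^{-1}(X_s)\,dV_s .$$
Freeze the common noise, and let $\mathbf P$ be the law of $(Z_s)_{t\le s\le s'}$. Let $\mathbf Q$ be the law of the solution with initial law $m$ and with $\a_s$ replaced by $b_s(\varphi_s(Z_s))$, where $b_s:=w_s\nabla\zeta$. Girsanov's theorem gives the standard bound (see \cite{Le})
$$\Ent(\mathbf P|\mathbf Q)\le\Ent(\mu_t|m)+\frac1{4\nu}\int_t^{s'}\|\a_s-b_s(X_s)\|^2ds .$$

Put $c_s:=(\dv(mb_s)-\nu\Delta m)/m$. Then $\int(\nu\Delta+b_s\cdot\nabla+c_s)f\,dm=0$ for all smooth $f$. The generator under $\mathbf Q$ is the conjugate of $\nu\Delta+b_s\cdot\nabla$ by $\varphi_s$, and $\varphi_s$ preserves $m$. By the Feynman-Kac formula,
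$$\mathbf R:=\exp\Big(\int_t^{s'}c_s(\varphi_s(Z_s))\,ds\Big)\mathbf Q$$
is therefore a probability measure with marginal $m$ at time $s'$. Entropy decreases under taking marginals, so
$$\Ent(\mu_{s'}|m)=\Ent(\Lc(Z_{s'})|m)\le\Ent(\mathbf P|\mathbf R)=\Ent(\mathbf P|\mathbf Q)-\int_t^{s'}\!\!\int c_s\,d\mu_s\,ds .$$
Finally, $-\int m^{-1}\dv(m\nabla\zeta)\,d\mu_0=\Gamma_1$. Hence $-\int c_s\,d\mu_s\le w_s\Gamma_1+C_1$ whenever $\rho(\mu_s,\mu_0)\le1/\Lambda$.
\end{proof}

\subsection{The trapping argument}\label{ss.trap}
Fix $\mu_0\in\Pc$ and $C^2$ vector fields $p,\chi$ with $\Gamma:=\int|\chi|^2d\mu_0>0$. The fields $p$ and $p-\chi$ will be the gradients of the two branches. For a closed interval $I$ and $\eta>0$, define the closed convex set
$$\Kc(\xi;I,\eta):=\{P\in L^2:\ \|P-(p-u\chi)(\xi)\|\le\eta\text{ for some }u\in I\}.$$
We say that $v$ is of \emph{type} $(I,\eta)$ at $(t,\mu)$ if $D^+v(t,\xi)\subset\Kc(\xi;I,\eta)$ whenever $\Lc(\xi)=\mu$. By \eqref{eq:sc}, this means that
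\begin{align}\label{eq:type}
v'(t,\xi;k)\ge\min_{u\in I}\langle(p-u\chi)(\xi),k\rangle-\eta\|k\|\quad\text{for all }k.
\end{align}
Only the joint law of $(\xi,k)$ enters here, so it suffices to check $\Fc^1_0$-measurable pairs.

With $a:=\int p\cdot\chi\,d\mu_0$, put
$$\ou:=\frac{a-\pa^+_\chi v}\Gamma,\qquad\uu:=\frac{a-\pa^-_\chi v}\Gamma .$$
Then $\ou$ is upper semicontinuous, $\uu$ is lower semicontinuous, and $[v]_\chi=\Gamma(\ou-\uu)$. If $\Lc(\xi)\in B_r(\mu_0)$ and $P\in\Kc(\xi;\{u\},\eta)$, then
\begin{align}\label{eq:scalar}
\Big|\frac{a-\langle P,\chi(\xi)\rangle}\Gamma-u\Big|\le\eta':=C(\eta+r).
\end{align}
Let $Q:=[t_0,t_0+\ell]\times B_r(\mu_0)$ with $t_0+\ell\le T$. Let $\pa Q$ be the part of $Q$ where $t=t_0+\ell$ or $\rho(\mu,\mu_0)=r$.

\begin{proposition}\label{prop:trap}
Let $\psi:Q\to(-\infty,\infty]$ be lower semicontinuous. Let $c\in\R$, $b\in(2\eta',1)$, and $\gamma,C_0>0$ with $C_0(\eta+2\eta^2)\le\gamma$. Assume the following.
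\begin{itemize}
\item[(a)] $v$ is of type $([0,1],\eta)$ on $Q$.
\item[(b)] For every initial point $(t,\mu)\in Q$, every control and every $\Fc^0$-progressive $u$ with values in $[0,b]$, up to the hitting time of $\pa Q$,
$$\psi(s',\mu_{s'})\le\psi(t,\mu)+\int_t^{s'}\big(-\gamma+C_0\|e_s\|+C_0\|e_s\|^2\big)ds,$$
where $e_s:=\a_s+(p-u_s\chi)(X_s)$.
\item[(c)] $v$ is of type $(\{0\},\eta)$ on $\pa Q\cap\{\psi\le c\}$.
\item[(d)] $v$ is of type $([b,1],\eta)$ at some point of $Q\cap\{\psi\le c\}$.
\end{itemize}
Then there is $\theta^*\in Q\setminus\pa Q$ with $\psi(\theta^*)\le c$ and $\ou(\theta^*)\ge b-\eta'$, such that
\begin{align}\label{eq:low}
\uu\le\eta'+C\sqrt\ell\quad\text{at $\theta^*$ and on }Q\cap\{\psi<\psi(\theta^*)\}.
\end{align}
In particular, $[v]_\chi(\theta^*)\ge\Gamma(b-2\eta'-C\sqrt\ell)$.
\end{proposition}

\begin{proof}
The set $S:=Q\cap\{\ou\ge b-\eta'\}$ is compact. By (d) and \eqref{eq:scalar}, it meets $\{\psi\le c\}$. Let $\theta^*$ minimize $\psi$ on $S$, and put $c^*:=\psi(\theta^*)\le c$. By (c), $\ou\le\eta'$ on $\pa Q\cap\{\psi\le c\}$, so $\theta^*\notin\pa Q$. By (a) and \eqref{eq:scalar}, $v$ is of type $([0,b],\eta)$ on $Q\setminus S$.

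Take $(t,\mu)\in Q$ with $\psi(t,\mu)<c^*$, and a control $\a$. Let $\tau$ be the first time at which the continuous process $(s,\mu_s)$ hits the closed set $S\cup\pa Q$. Let $u_s$ be the smallest minimizer over $[0,b]$ of $\|\a_s+(p-u\chi)(X_s)\|$, and put $D_s:=(\|e_s\|-\eta)^+$. This is the distance from $-\a_s$ to $\Kc(X_s;[0,b],\eta)$. Apply Lemma~\ref{lem:near}(ii) with this set before $\tau$ and with $L^2$ afterwards. It gives
$$\E\int_t^\tau D_s^2\,ds\le2\delta(\a).$$
Hypothesis (b) and the condition on $\gamma$ give
$$\psi(\tau,\mu_\tau)\le\psi(t,\mu)+C_0\int_t^\tau(D_s+2D_s^2)\,ds .$$
So $\psi(\tau,\mu_\tau)<c^*$ with probability tending to one as $\delta(\a)\to0$. On this event $(\tau,\mu_\tau)\notin S$. The point then lies in $\pa Q\cap\{\psi\le c\}$, where $\ou\le\eta'$. Since $\ou$ is bounded, Lemma~\ref{lem:near}(iv) gives $\uu(t,\mu)\le\eta'+C\sqrt\ell$.

It remains to treat $\theta^*$. Start from $\theta^*$ with the feedback $\a_s=-p(X_s)$, and take $u=0$. By (b), $\psi(s,\mu_s)<c^*$ immediately after the initial time. So $\theta^*$ is a limit of points of $Q\cap\{\psi<c^*\}$, and \eqref{eq:low} holds at $\theta^*$ by lower semicontinuity.
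\end{proof}

\section{Proof of the persistence result}\label{s.open}

The terminal cost is minus a smoothed call option on a linear function of the measure. The two branches are to give up the option, with gradient $p=0$, and to push towards exercise, with gradient $-\chi$. We choose first a large amplitude $\Lambda$, then a small radius $r$, and finally a short time $\ell$. The second derivatives of $G$ blow up as $\ell\to0$, but the constants in Proposition~\ref{prop:trap} do not involve them.

\begin{proof}[Proof of Theorem~\ref{thm:open}]
{\it Step 1: The costs.} Take $\mu_0,\zeta,\psi_1$ from Lemma~\ref{lem:barrier}, using the entropy if (V) holds. For $\Lambda\ge1$, put
$$\Phi(\mu):=\Lambda\int\zeta\,d(\mu-\mu_0),\quad\chi:=\Lambda\nabla\zeta,\quad p:=0,\quad\Gamma=\Lambda^2\Gamma_1,\quad t_0:=T-\ell.$$
Let $g\in C^\infty(\R)$ satisfy $-1\le g'\le0$, with $g=0$ on $(-\infty,\Gamma\ell/4]$ and $g'=-1$ on $[\Gamma\ell/4+\ell,\infty)$. Then
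\begin{align}\label{eq:g}
0\le g(y)+(y-\Gamma\ell/4)^+\le\ell .
\end{align}
With suprema taken over $[0,T]\times\Pc\times\T^d$, define
\begin{align*}
\mathcal U&:=\{F:\ \sup(|F|+|D_\mu F|)<1\},\\
\mathcal V&:=\{G:\ \sup(|G-g\circ\Phi|+|D_\mu(G-g\circ\Phi)|)<\ell\}.
\end{align*}
Fix $(F,G)\in\mathcal U\times\mathcal V$. The constants $L$ and $C$ now depend on $\Lambda$, but not on $r$, on $\ell\le1$, or on $(F,G)$. We write $C_1$ for constants that are also independent of $\Lambda$.

By \eqref{eq:energy}, if $\ell$ is small, every control started at $t\ge t_0$ with loss at most $\ell$ satisfies
\begin{align}\label{eq:one}
\E\int_t^T|\a_s|^2ds\le1 .
\end{align}
For such a control put $u(\a):=-\E\,g'(\Phi(\mu_T))\in[0,1]$. The variable $\Phi(\mu_T)$ depends only on the common noise. So \eqref{eq:Jprime} and \eqref{eq:sde} give
\begin{align}\label{eq:ua}
\big|J'(\a;k)+u(\a)\langle\chi(\xi),k\rangle\big|\le C\sqrt\ell\,\|k\| .
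\end{align}
By Lemma~\ref{lem:near}(i) and \eqref{eq:type}, $v$ is of type $(I,C\sqrt\ell)$ at any point where all controls with loss at most $\ell$ have $u(\a)\in I$. This proves hypothesis (a).

\medskip
{\it Step 2: The barrier.} Let $r\le\min(1,r_\Lambda)$, $b:=1/8$, $c:=0$, and
$$\psi(t,\mu):=\Lambda\psi_1(\mu)-\frac\Gamma4(t-t_0).$$
Apply Lemma~\ref{lem:barrier}(iii) with $w=\Lambda u$. It bounds the rate of increase of $\psi$ by $(u_s-\frac14)\Gamma+C_1\Lambda+C_1\Lambda\|e_s\|^2$. For large $\Lambda$, hypothesis (b) follows with $\gamma=\Gamma/16$ and $C_0=C_1\Lambda$.

On $\{\psi\le0\}$, Lemma~\ref{lem:barrier}(ii) gives $\Phi(\mu)\le\Gamma\ell/4-\Lambda\kappa\rho^2(\mu,\mu_0)$. If $t=T$, this yields $u(\a)=0$. If $\rho(\mu,\mu_0)=r$, then $g'(\Phi(\mu_T))\ne0$ requires $\Phi$ to increase by at least $\Lambda\kappa r^2$. In that case $u(\a)\le C\sqrt\ell/r^2$, by \eqref{eq:sde} and Markov's inequality. Thus (c) holds with $\eta:=C\sqrt\ell/r^2$.

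\medskip
{\it Step 3: A point where the option is exercised.} We start at $(t_0,\mu_0)$, where $\psi=0$. For a control satisfying \eqref{eq:one}, we claim that
$$\Phi(\mu_T)=A+N,\quad\text{where }A:=\int_{t_0}^T\langle\chi(\xi),\a_s\rangle\,ds\ \text{ and }\ \E|N|\le C_1\Lambda\ell .$$
Indeed, $\E|X_s-\xi|^2\le C_1\ell$. In \eqref{eq:ito}, replacing $\chi(X_s)$ by $\chi(\xi)$ therefore costs at most $C_1\Lambda\ell$, and the other drift terms obey the same bound. The martingale term has variance at most $C_1\Lambda^2\ell^2$, because its integrands $\int\sigma_i\cdot\chi\,d\mu_s$ vanish at $\mu_0$.

The control $\a\equiv\chi(\xi)$ has $A=\Gamma\ell$, and it satisfies \eqref{eq:one} for small $\ell$. By \eqref{eq:g},
$$v(t_0,\mu_0)\le\frac{\Gamma\ell}2-\frac{3\Gamma\ell}4+C_1\Lambda\ell=-\frac{\Gamma\ell}4+C_1\Lambda\ell .$$
Now let $\a$ have loss at most $\ell$, and put $E:=\{\Phi(\mu_T)\ge\Gamma\ell/4+\ell\}$. Off $E$ we have $g(\Phi(\mu_T))\ge-\ell$. On $E$, the Cauchy-Schwarz inequality gives
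$$\frac12\int_{t_0}^T\|\a_s\|^2ds+g(\Phi(\mu_T))\ge\frac{A^2}{2\Gamma\ell}-A+\frac{\Gamma\ell}4-|N|\ge-\frac{\Gamma\ell}4-|N| .$$
Hence $J(t_0,\xi,\a)\ge-\Pb(E)\Gamma\ell/4-C_1\Lambda\ell$. Comparing the two bounds, we find
$$u(\a)\ge\Pb(E)\ge1-\frac{C_1}\Lambda\ge\frac12$$
for large $\Lambda$. This proves (d).

\medskip
{\it Step 4: Conclusion.} Fix $\Lambda$ as required in Steps 2 and 3. Choose $r$ and then $\ell$ so small that Proposition~\ref{prop:trap} applies and gives $[v]_\chi(\theta^*)\ge\Gamma/10=:c_*$. The time coordinate of $\theta^*$ is less than $T$. Also $\psi(\theta^*)$ is finite, which gives the assertion about the entropy.

By Lemma~\ref{lem:near}(i), there are two minimizing sequences at $\theta^*$ along which $J'(\a;\chi(\xi))$ tends to $\pa^+_\chi v(\theta^*)$ and to $\pa^-_\chi v(\theta^*)$, respectively. Since $\Pc$ is compact, we may assume that the laws of $\mu_T$ converge along both. By \eqref{eq:ua}, the limits of $u(\a)$ differ by at least $\frac1{10}-C(r+\sqrt\ell)$, which is positive for small $r$ and $\ell$. As $g'\circ\Phi$ is continuous on $\Pc$, the two limit laws are different.
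\end{proof}

\section{Proof of the small noise result}\label{s.small}

Step 1 shows that the superdifferential of $v^\e$ is close to a segment, which proves (i). In Step 2 the trapping argument gives half of the jump. Step 3 obtains the other half by comparing a nearly optimal control with the outer branch over a short time.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
We use the notation of Section~\ref{ss.trap} for $v^\e$, with $p:=D_\mu V_0(t_0,\mu_0,\cdot)$ and $\ell=r$. The constants are uniform in $\e\in[0,1]$. Using the same control in both problems gives $|v^\e-v^0|\le C\e$.

\medskip
{\it Step 1: The superdifferential.} Let $(t,\Lc(\xi))$ be within distance $r$ of $(t_0,\mu_0)$ in each coordinate, with $r$ small. Let $0<\e\le r^2$, $P\in D^+v^\e(t,\xi)$ and $\|k\|=\sqrt\e$. If $V_j$ attains the minimum at $(t,\Lc(\xi+k))$, then
$$\langle P,k\rangle\ge v^\e(t,\xi+k)-v^\e(t,\xi)-K\e\ge\langle D_\mu V_j(t,\Lc(\xi),\xi),k\rangle-K\e .$$
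So $v^\e$ is of type $([0,1],\eta)$ there, with $\eta:=Kr$. For fixed $c'>0$ and small $\e$, the same inequality shows that $v^\e$ is of type $(\{0\},\eta)$ where $\Phi\le-c'$, and of type $(\{1\},\eta)$ where $\Phi\ge c'$.

Two elements $P,P'$ of $D^+v^\e(t,\xi)$ thus satisfy $\|P-P'-y\chi(\xi)\|\le2\eta$ for some $y\in[-1,1]$. By Lemma~\ref{lem:tangent}, $\langle P-P',\sigma_i(\xi)\rangle=0$. Under the hypothesis of (i), this forces $y=O(r)$, and hence $\|P-P'\|=O(r)$. This proves (i).

\medskip
{\it Step 2: Half of the jump.} Exchanging $V_0$ and $V_1$ if necessary, we assume that the Hessian in (ii) is negative definite. Take $\hat\psi$ and $\kappa$ from Lemma~\ref{lem:cap}. For $b\in(\frac13,\frac12)$, put
$$\gamma:=\frac\Gamma3\Big(\frac12-b\Big),\qquad\psi:=\hat\psi+\gamma(t-t_0),\qquad c:=\frac12\min(\gamma r,\kappa r^2).$$
Subtracting the equations for $V_0$ and $V_1$ at $(t_0,\mu_0)$ gives $\pa_t\Phi+\nu\int\dv\chi\,d\mu_0=a-\Gamma/2$. By \eqref{eq:ito}, along any trajectory in $Q$ and for $u_s\in[0,1]$,
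\begin{align}\label{eq:speed}
\frac d{ds}\psi(s,\mu_s)=\Big(u_s-\frac12\Big)\Gamma+\gamma+o_r(1)+O(\|e_s\|).
\end{align}
Here $o_r(1)$ tends to zero with $r$, uniformly in everything else. This gives (b) for small $r$.

On $\pa Q\cap\{\psi\le c\}$ we have $\Phi\le c-\gamma(t-t_0)-\kappa\rho^2(\mu,\mu_0)\le-c$. For small $h>0$, the point $(t_0,(h\chi)\cdot\mu_0)$ lies in $Q$ and satisfies $\Phi>0$ and $\psi\le c$. By Step 1, hypotheses (a), (c) and (d) hold once $\e$ is small in terms of $b$ and $r$. Let $\theta^*=(t,\mu)$ be the point given by Proposition~\ref{prop:trap}, and put $c^*:=\psi(\theta^*)$.

Let $\omega$ be the sum of $\frac12-b$, $\sqrt r$ and a bound for the term $o_r(1)$ in \eqref{eq:speed}. From now on, $O(\cdot)$ is uniform in $b$, $r$ and $\e$. We have
$$\uu(\theta^*)\le O(\omega),\qquad \tfrac12-O(\omega)\le u^*:=\ou(\theta^*)\le1+O(\omega).$$

\medskip
{\it Step 3: The full jump.} We show that $u^*\ge1-O(\omega)$. We may assume that $u^*\le1$ and that $\omega$ is small.

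By upper semicontinuity, $\ou\le u^*+\omega$ on a relative neighborhood $\mathcal N$ of $\theta^*$ in $Q\setminus\pa Q$. Along the flow of $\chi$, the right derivative of $v^\e$ is the limit of its left derivatives from the right. Since $\psi$ is continuous, \eqref{eq:low} therefore gives $\ou\le O(\omega)$ on $\mathcal N\cap\{\psi<c^*\}$.

Let $\Lc(\xi)=\mu$, and let $h>0$ be small in terms of all previous parameters. By Lemma~\ref{lem:near}(i), we can choose $\a$ with
$$\delta(\a)\le h^4,\qquad J'(\a;\chi(\xi))\le\pa^+_\chi v^\e(\theta^*)+h .$$
Let $u_s\in[0,1]$ be the smallest minimizer of $\|\a_s+(p-u\chi)(X_s)\|$, and put $U:=\int_t^{t+h}u_s\,ds$. Apply Lemma~\ref{lem:near}(ii) with $\Kc(X_s;[0,1],\eta)$ before the hitting time of $\pa Q$, and with the ball of radius $L$ afterwards. The probability of hitting $\pa Q$ before $t+h$ tends to zero with $h$. Together with \eqref{eq:sde}, this gives
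\begin{align}\label{eq:alpha}
\E\int_t^{t+h}\|\a_s+(p-u_s\chi)(\xi)\|^2ds=O(\omega^2h).
\end{align}
Hence $\E\int_t^{t+h}\a_s\cdot\chi(\xi)\,ds=-ah+\Gamma\,\E U+O(\omega h)$. Lemma~\ref{lem:near}(iii) now yields
\begin{align}\label{eq:EU}
\E U\ge(u^*-O(\omega))h\ge h/4 .
\end{align}

Let $X^0$ start from $\xi$ with the feedback $-p$. By \eqref{eq:alpha} and the usual moment estimates,
$$\E\|X_{t+h}-X^0_{t+h}-U\chi(\xi)\|=O(\omega h).$$
Consider the event $\sup_{s\le t+h}\|X^0_s-\xi\|\le h^{1/4}$, whose probability tends to one. On this event the points $(t+h,\Lc(X^0_{t+h}+y\chi(\xi)))$, $0\le y\le h$, lie in $\mathcal N$. By \eqref{eq:speed}, the value of $\psi$ at these points is $c^*+(y-h/2)\Gamma+O(\omega h)$. Our two bounds on $\ou$, hypothesis (a) and \eqref{eq:scalar} then give, for almost every $y$,
$$\frac d{dy}v^\e(t+h,X^0_{t+h}+y\chi(\xi))\ge a-u^*\Gamma\,\mathbf 1_{\{y\ge h/2-O(\omega h)\}}-O(\omega).$$
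We integrate over $[0,U]$, and use the Lipschitz bound off the event:
$$\E\big[v^\e(t+h,X_{t+h})-v^\e(t+h,X^0_{t+h})\big]\ge\E\big[aU-u^*\Gamma(U-h/2)^+\big]-O(\omega h).$$
By \eqref{eq:alpha} and Jensen's inequality, the running cost of $X$ on $[t,t+h]$ exceeds that of $X^0$ by at least
$$\E\Big[-aU+\frac{\Gamma U^2}{2h}\Big]-O(\omega h).$$
By \eqref{eq:dpp}, the sum of these two differences is at most $\delta(\a)$. Since $(U-h/2)^+\le U^2/(2h)$, we obtain $(1-u^*)\E U^2\le O(\omega h^2)$. With \eqref{eq:EU}, this proves $u^*\ge1-O(\omega)$.

By (a) we also have $\uu(\theta^*)\ge-O(\omega)$. So for all small $\e$, the set $Q$ contains a point with $[v^\e]_\chi=\Gamma+O(\omega)$. Letting $b\uparrow\frac12$ and $r\downarrow0$, a diagonal argument gives (ii).
\end{proof}

\section{Proof of the generic absence of fronts}\label{s.generic}

We suppose that a jump is present on all curves and for all running costs in some open set. Lemma~\ref{lem:tangent} then forces the front to follow the flow of the noise. A running cost that acts for a short time moves the front in opposite directions at two points of one orbit, and this is a contradiction.

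\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $\sigma$ be one of the fields that is not identically zero. For
$$\pi=(F,t,\mu,\zeta)\in\mathfrak F\times[0,T]\times\Pc\times C^\infty(\T^d),$$
put $f_\pi(h):=v^F(t,(h\nabla\zeta)\cdot\mu)$, where $v^F$ is the value function with running cost $F$. This function is continuous in $(\pi,h)$. It is Lipschitz and semiconcave in $h$, locally uniformly in $\pi$. Let $E_n$ be the closed set of $\pi$ for which $f_\pi'$ has a jump of size at least $1/n$ in $[-n,n]$. The space of $(t,\mu,\zeta)$ is second countable. So by the Kuratowski-Ulam theorem \cite{Ox}, it suffices to show that each $E_n$ has empty interior. Suppose that some $E_n$ has an interior point.

\medskip
{\it Step 1: The position of the front.} On a small open subset of $E_n$, choose $K$ so that $f_\pi(h)-Kh^2$ is strictly concave. For each such $\pi$, the superdifferential of this function at some point of $[-n,n]$ contains an interval $[\frac j{2n},\frac{j+1}{2n}]$. Only finitely many $j$ occur, and each gives a closed condition on $\pi$. So a single interval $[q_1,q_2]$ works on a nonempty open set $\mathcal O$.

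Choose $\pi=(F,t,\mu,\zeta)\in\mathcal O$ with $t<T$ and with $\mu$ finitely supported, and put $\chi:=\nabla\zeta$. By taking the support sufficiently dense, we ensure that $(h\chi)\cdot\mu$ has an atom in $\{\sigma\ne0\}$ for all $|h|\le n$. Let $h_*$ be the point corresponding to $[q_1,q_2]$, and put
$$\mu^z:=(z\sigma)\cdot\big((h_*\chi)\cdot\mu\big).$$
For small $z_0>0$ we have $\mu^{z_0}\ne\mu^{-z_0}$. Fix such a $z_0$ and a smooth $Z$ with
$$D_\mu Z(\mu^{\pm z_0},\cdot)=\pm\chi .$$
Let $\phi\ge0$ be smooth, supported in $(t,t+\ell)$, symmetric about $t+\ell/2$, and of integral one. Define
$$f(h,z,\kappa):=v^{F+\kappa\phi Z}(t,(h\chi)\cdot\mu^z)-K(h+h_*)^2 .$$

If $z_0$ is small, and $\kappa\ge0$ is small in terms of $Z$ and $\ell$, then $(F+\kappa\phi Z,t,(-h_*\chi)\cdot\mu^z,\zeta)$ belongs to $\mathcal O$ for all $|z|\le z_0$. Thus $h\mapsto f(h,z,\kappa)-qh$ has the same maximizer $\vartheta(z,\kappa)$ for all $q\in[q_1,q_2]$. This maximizer is bounded, and $\vartheta(0,0)=0$. If $m_q(z,\kappa)$ denotes the maximum, then
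$$(q_2-q_1)\vartheta=m_{q_1}-m_{q_2}.$$
In particular, $\vartheta$ is Lipschitz in $(z,\kappa)$.

\medskip
{\it Step 2: The front follows the noise.} Fix $\kappa$ and a point $z$ at which $m_{q_1}$ and $m_{q_2}$ are differentiable, and write $\vartheta=\vartheta(z,\kappa)$. The function $m_q(\cdot,\kappa)$ touches $f(\vartheta,\cdot,\kappa)-q\vartheta$ from above at $z$. So both $\pa_zm_{q_1}$ and $\pa_zm_{q_2}$ lie between the one-sided derivatives of $f(\vartheta,\cdot,\kappa)$.

The gap between these derivatives is the jump of the value function along the push-forward of $\sigma$ by $e^{\vartheta\chi}$. This field equals $\sigma+O(|\vartheta|)$ uniformly. By Lemma~\ref{lem:tangent} and the Lipschitz bound, the gap is $O(|\vartheta|)$. Therefore
$$|\pa_z\vartheta|\le C|\vartheta|\quad\text{for almost every }z.$$
By Gr\"onwall's inequality, $\vartheta(\cdot,0)\equiv0$, and $\vartheta(\cdot,\kappa)$ cannot change sign on $[-z_0,z_0]$.

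\medskip
{\it Step 3: Tilting the front.} Let $\Lc(\xi)=\mu^{\pm z_0}$, and let $\a$ have loss $\delta\le\ell$ for the running cost $F$. For $s\in[t,t+\ell]$, formulas \eqref{eq:ito}, \eqref{eq:sde} and \eqref{eq:energy} give
$$\E Z(\mu_s)=Z(\mu^{\pm z_0})+(s-t)A'_\pm\pm\E\int_t^s\a_{s'}\cdot\chi(\xi)\,ds'+O(\ell^{3/2}),$$
where $A'_\pm$ does not depend on $\a$. By Lemma~\ref{lem:near}(iii),
$$\E\int\phi(s)Z(\mu_s)\,ds=A''_\pm\mp\frac\ell2J'(\a;\chi(\xi))+O(\ell^{3/2}+\sqrt\delta).$$
Again $A''_\pm$ does not depend on $\a$, and the implied constants do not depend on $\ell$.

Let $h=O(\kappa)$. The infima that define $f(h,\pm z_0,\kappa)$ and $f(h\mp\kappa\ell/2,\pm z_0,0)$ can be restricted to controls with $\delta=O(\kappa)$. Expanding both costs by \eqref{eq:taylor}, we find that, as $\kappa\downarrow0$ with $\ell$ fixed,
\begin{align}\label{eq:tilt}
f(h,\pm z_0,\kappa)=f(h\mp\kappa\ell/2,\pm z_0,0)+\kappa A_\pm+O(\kappa\ell^{3/2})+o(\kappa).
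\end{align}
This holds uniformly for $h=O(\kappa)$, with $A_\pm$ independent of $h$.

Let $q$ be the midpoint of $[q_1,q_2]$. Since $\vartheta(\pm z_0,0)=0$, concavity gives
$$f(h,\pm z_0,0)-qh\le f(0,\pm z_0,0)-\frac{q_2-q_1}2|h| .$$
Compare the maximizer $\vartheta(\pm z_0,\kappa)=O(\kappa)$ with the competitor $\pm\kappa\ell/2$ in \eqref{eq:tilt}. This gives
$$\frac{q_2-q_1}2\Big|\vartheta(\pm z_0,\kappa)\mp\frac{\kappa\ell}2\Big|\le O(\kappa\ell^{3/2})+o(\kappa).$$
If $\ell$ and then $\kappa>0$ are small, we obtain $\vartheta(-z_0,\kappa)<0<\vartheta(z_0,\kappa)$. This contradicts Step 2.
\end{proof}

\end{document}
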